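# Optimal convergence rates for far field splitting by weighted ℓ¹ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A time-harmonic far field in the plane that is radiated from finitely many balls with disjoint closures determines the contribution of each ball. Griesmaier and Sylvester showed that weighted ℓ¹ minimization recovers these contributions from exact data. We determine the worst-case error of their method, up to constant factors, as the noise level $\delta$ tends to zero. The wave number $\kappa$ and the balls are fixed, and the components range over the unit ball of the weighted ℓ¹ norm. For the $j$th component the error is of exact order $N^{-1-\beta_j}e^{-\gamma_jN}$, where $N$ is the largest integer with $(\kappa c/2)^N/N!\ge\delta$. Here $c$ is the logarithmic capacity of the union of the balls, and $\gamma_j$ is the level of the exterior Green function at which the $j$th ball first connects to another one. The exponent $\beta_j$ equals $1/2$ unless the saddle points at this connection are degenerate. We prove that no reconstruction method has a worst-case error of smaller order, and that, up to terms below this order, the error is the far field of point sources at these saddle points. The corresponding results hold for weighted $\ell^p$ norms with $1\le p\le2$, and thus for square integrable sources.

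**Mathematics subject classifications (MSC2010):** 35R30, (65N21, 30E10)

**Keywords:** Inverse source problem, Helmholtz equation, far field splitting, basis pursuit, convergence rates, Green function

**Short title:** Optimal rates for far field splitting

## 1 Introduction

When several sources radiate at the same frequency, a distant observer sees only the sum of their far fields. The *far field splitting* problem asks for the individual terms of this sum, given balls that contain the individual sources. Its solution is unique, but it does not depend continuously on the data.

Griesmaier, Hanke, and Sylvester [6] treated this problem by a Galerkin method. Griesmaier and Sylvester [8] then replaced the choice of finite dimensional subspaces by a weighted ℓ¹ minimization over all Fourier modes. Their main result, [8, Prop. 4.1], states that for exact data the minimizer is the true split. They also observe that the regularized version converges as the noise level tends to zero, but they give no rate.

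Quantitative results followed in [9, 10], where uncertainty principles yield Lipschitz estimates for least squares and ℓ¹ splitting; see [7] for the related splitting of far field operators. The hypotheses in [9, 10] limit the number of Fourier modes in terms of the distances between the sources. For two components of degrees $N_1$ and $N_2$, for instance, [9, Thm. 5.3] requires $(2N_1+1)(2N_2+1)<\kappa|z_1-z_2|$. A general source has infinitely many modes, so for a fixed geometry a truncation error remains however small the noise is.

Two more general lines of work bear on the question. The theory of ℓ¹ regularization [1, 4] provides rates for non-sparse solutions, in terms of operator dependent quantities that have to be estimated in each application. The estimates of Isakov [11] and Bushuyev [2] (see also [14]) recover a near field from a far field with an error of the form $\exp(-C\log(1/\delta)/\log\log(1/\delta))$. This is the scale that appears below, but those estimates do not identify the exponent for splitting. To our knowledge, the optimal rate for far field splitting has not been determined before.

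The purpose of this work is to determine it, up to constant factors, and to show that the method of [8] attains it. We work in two dimensions, with a fixed wave number and any fixed finite family of balls with disjoint closures. No further separation condition is needed. Under a bound on the weighted ℓ¹ norm of the true components, Theorem 4.1 gives matching upper and lower bounds for the worst-case error of each component at small noise levels. The lower bound applies to every reconstruction method. In particular, Hölder stability fails on this class, however far apart the balls are.

The rate is governed by the Green function of the exterior of the balls. The model for this is polynomial approximation of piecewise constant functions. For the sign function on two intervals, Fuchs [5] proved that the error is of order $n^{-1/2}e^{-\gamma n}$, where $\gamma$ is the critical value of the Green function; Eremenko and Yuditskii [3] found the precise asymptotics. We borrow from this theory the generalized Faber polynomials of Widom [18] and a version of Hermite's remainder formula (cf. [17]). The passage from polynomials to the Helmholtz equation is in the spirit of Vekua [16]. Faber–Vekua expansions and the capacity have recently been used in [13] to study the factorization method for a single obstacle. On a disconnected set the passage produces additional integrals along paths between the balls, and these depend on the unknown far field components. Our main step is to arrange these paths in a tree and to read off the components from the integrals by Laplace's method.

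We proceed as follows. Section 2 introduces the norms and the minimization problems, and Section 3 collects what we need about the Green function. In Section 4 we state the main theorem and prove the upper bounds. The lower bound is established in Section 5. Section 6 discusses how the rate depends on the a priori information and gives two examples.

## 2 Far field patterns radiated from disjoint balls

We fix $\kappa>0$ and identify $\mathbb R^2$ with $\mathbb C$. A point source at $y$ has the far field pattern
$$e_y(\hat x):=e^{-i\kappa\hat x\cdot y},\qquad \hat x\in S^1,$$
and a compactly supported source $f\in L^2(\mathbb R^2)$ has the far field pattern $\int e_yf(y)\,dy$. We write $\|\cdot\|$ for the norm of $L^2(S^1)$ with respect to normalized arc length.

Throughout, $m\ge2$, the balls $B_j=B_{\rho_j}(z_j)$, $j=1,\dots,m$, have pairwise disjoint closures, and $1\le p\le2$. The letter $C$ denotes positive constants that depend only on $\kappa$, $p$, and the balls. We write $A\asymp B$ if $C^{-1}B\le A\le CB$.

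The weights of [8, (3.1)] are $\sigma_0=1$ and
$$\sigma_n(t):=\min\Big\{1,\ \frac{2}{|n|+2}\Big(\frac{et}{2|n|}\Big)^{|n|}\Big\},\qquad n\ne0 .$$
By Stirling's formula,
$$\sigma_n(\kappa\rho_j)\asymp w_{j,n}:=\frac{(\kappa\rho_j/2)^{|n|}}{(1+|n|)^{1/2}\,|n|!}.\tag{2.1}$$
For $\mathbf u=(u_1,\dots,u_m)\in L^2(S^1)^m$, let $(b_{j,n})_{n}$ be the Fourier coefficients of $b_j:=u_j/e_{z_j}$, and put
$$\Sigma\mathbf u:=u_1+\dots+u_m,\qquad |\mathbf u|_p:=\sum_{j=1}^m\Big\|\Big(\frac{b_{j,n}}{\sigma_n(\kappa\rho_j)}\Big)_{n\in\mathbb Z}\Big\|_{\ell^p}.$$

The case $p=2$ describes square integrable sources. The singular vectors of the map from $L^2(B_j)$ to far fields are translated Fourier modes, and the singular values are constant multiples of $\|J_n(\kappa|\cdot|)\|_{L^2(B_{\rho_j}(0))}$ (see [8, (2.10)]). These are comparable to $w_{j,n}$, because $J_n(t)=(t/2)^n(1+O(1/n))/n!$ uniformly for bounded $t$. Hence
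$$|\mathbf u|_2\asymp\min\Big\{\sum_j\|f_j\|_{L^2(B_j)}\ \Big|\ f_j\text{ radiates }u_j\Big\}.\tag{2.2}$$

Given data $u^\delta$ with $\|\Sigma\mathbf u-u^\delta\|\le\delta$, we consider the problem
$$\text{minimize }|\mathbf v|_p\quad\text{subject to}\quad\|\Sigma\mathbf v-u^\delta\|\le\delta\tag{2.3}$$
and its penalized form
$$\text{minimize }\|\Sigma\mathbf v-u^\delta\|^2+\alpha|\mathbf v|_p.\tag{2.4}$$
For $p=1$ these are the problems (4.7) and (4.12) of [8]. If $|\mathbf u|_p<\infty$, both have minimizers, since the sets $\{|\mathbf v|_p\le M\}$ are compact in $L^2(S^1)^m$.

## 3 The Green function of a system of balls

Let $D:=\bigcup_j\overline{B_j}$, and let $g$ be the Green function of $\mathbb C\setminus D$ with pole at infinity. It is positive and harmonic in $\mathbb C\setminus D$, it vanishes on $\partial D$, and
$$g(z)=\log|z|-\log c+O(1/|z|),\qquad z\to\infty,$$
where $c$ is the logarithmic capacity of $D$. We denote by $g_+$ its extension by zero to $D$.

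For small $\varepsilon\ge0$ let
$$\Omega_\varepsilon:=\{z\mid |z-z_j|\ge\rho_j-\varepsilon\text{ for all }j\}.$$
By reflection, $g$ extends harmonically to a neighborhood of some $\Omega_{\varepsilon_0}$ with $\varepsilon_0>0$, and the extension is negative in $\Omega_{\varepsilon_0}\setminus\Omega_0$.

The function $G:=2\partial_zg$ is holomorphic, and $G(z)\sim1/z$ at infinity. On $\partial B_j$ we have $(z-z_j)G(z)=\rho_j\partial_rg>0$ by Hopf's lemma. By the argument principle, $G$ has $m-1$ zeros in $\mathbb C\setminus D$, counted with multiplicity. Let $S$ be the set of these *saddle points*, and let $q(s)-1$ be the multiplicity of $s\in S$. Thus
$$\sum_{s\in S}(q(s)-1)=m-1,\qquad 2\le q(s)\le m.\tag{3.1}$$

We can now define the exponents. Let $\tau(j,j')$ be the infimum of $\max g_+$ over all paths from $z_j$ to $z_{j'}$, and put
$$\gamma_j:=\min_{j'\ne j}\tau(j,j').$$
Let $V_j$ be the component of $\{g_+<\gamma_j\}$ that contains $B_j$, let $S_j:=S\cap\partial V_j$, and put
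$$\beta(s):=\frac{\lceil q(s)/2\rceil}{q(s)},\qquad\beta_j:=\min_{s\in S_j}\beta(s).$$
Lemma 3.1 below shows that $\gamma_j>0$ and $S_j\neq\emptyset$. A nondegenerate saddle point has $q(s)=2$ and $\beta(s)=1/2$.

Near $s\in S$ there is a conformal coordinate $\xi$, vanishing at $s$, in which $g=g(s)-\operatorname{Re}\xi^q$, where $q=q(s)$. Let $\theta:=e^{2\pi i/q}$. For a small fixed $r_0>0$ consider the arcs
$$\Gamma^0_{s,k}:\quad\xi=r\theta^k,\quad0\le r\le r_0,\qquad k=0,\dots,q-1 .$$
By the maximum principle, every component of a set $\{g_+<\tau\}$ with $\tau>0$ contains one of the balls. We may therefore continue $\Gamma^0_{s,k}$ by a polygonal path $\Gamma^1_{s,k}\subset\{g_+<g(s)\}$ to one of the centers $z_j$. The whole path, oriented away from $s$, is called $\Gamma_{s,k}$. We fix $\eta>0$ such that
$$\eta<g(s)\quad\text{and}\quad g_+\le g(s)-\eta\ \text{ on }\Gamma^1_{s,k}\qquad\text{for all }s,k.\tag{3.2}$$
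Let $T$ be the abstract graph whose vertices are the centers and the saddle points, and whose edges are the paths $\Gamma_{s,k}$. Crossings of the paths in the plane play no role.

**Lemma 3.1.** *The graph $T$ is a tree. For each $j$ we have $\gamma_j>0$ and $S_j\ne\emptyset$, and every saddle point $s$ adjacent to $z_j$ satisfies $g(s)\ge\gamma_j$. The set $S_j$ consists of the adjacent saddle points with $g(s)=\gamma_j$.*

*Proof.* By (3.1), the number of edges is one less than the number of vertices. To see that $T$ is a tree it thus suffices to connect any two centers $z_j\neq z_{j'}$ in $T$. We use induction over the finitely many values of $\tau=\tau(j,j')$.

A decreasing intersection of compact connected sets is connected, so $z_j$ and $z_{j'}$ lie in one component of $\{g_+\le\tau\}$. In particular $\tau>0$. Since $g$ has no local minima outside $D$, the set $\{g_+\le\tau\}$ is the union of the closures of the finitely many components of $\{g_+<\tau\}$. Hence the two centers are linked by a chain of such components in which consecutive closures meet.

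Near a regular point of level $\tau$ the set $\{g<\tau\}$ is connected, so the closures of two different components can meet only at a saddle point $s$. Near $s$ this set consists of $q(s)$ sectors, each containing the beginning of one edge. Both components therefore contain a center adjacent to $s$. Two centers in the same component have a smaller value of $\tau(\cdot,\cdot)$, and they are connected in $T$ by the induction hypothesis. Thus $T$ is a tree. Taking $\tau=\gamma_j$, the first link of the chain also shows that $S_j\ne\emptyset$.

If $s$ is adjacent to $z_j$, then it is also adjacent to another center, because a tree has no double edges. Hence $\gamma_j\le g(s)$. In the case of equality, the edge from $s$ to $z_j$ lies in $V_j\cup\{s\}$, so $s\in S_j$. Conversely, if $s\in S_j$, then one of the edges at $s$ lies in $V_j\cup\{s\}$. It ends at $z_j$, which is the only center in $V_j$. ∎

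Next we introduce a single valued substitute for the $N$th power of the exterior conformal map, as in [18]. Removing the periods of the conjugate function of $g$, we can write
$$g(z)=\sum_j\omega_j\log|z-z_j|-\log c+\operatorname{Re}H(z),\qquad\sum_j\omega_j=1,$$
with $H$ holomorphic near $\Omega_{\varepsilon_0}\cup\{\infty\}$ and $H(\infty)=0$. For $N\in\mathbb N$ choose integers $N_j$ with sum $N$ and $|N_j-N\omega_j|\le1$, and define
$$\Phi_N(z):=c^{-N}e^{NH(z)}\prod_j(z-z_j)^{N_j}.$$
This function has no zeros in $\Omega_{\varepsilon_0}$ and has a pole of order $N$ at infinity. The numbers $N_j-N\omega_j$ are bounded and sum to zero. Therefore, uniformly in $N$,
$$|\Phi_N|\asymp e^{Ng},\qquad\Phi_N'/\Phi_N=NG+O(1)\qquad\text{in }\Omega_{\varepsilon_0}.\tag{3.3}$$
In particular, for large $N$,
$$|\Phi_N(z)|\asymp(|z|/c)^N\qquad\text{if }|z|\ge N/3.\tag{3.4}$$

**Lemma 3.2.** *Let $s\in S$, $q=q(s)$, and let $l\ge1$ be a fixed integer. Then*
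$$\int_{\Gamma^0_{s,k}}|\Phi_N(z)||z-s|^{l-1}|dz|\le CN^{-l/q}e^{Ng(s)}.\tag{3.5}$$
*Moreover, there is a number $I_{s,l}\ne0$, independent of $k$ and $N$, such that for every entire function $f$*
$$\int_{\Gamma^0_{s,k}}\Phi_N(z)(z-s)^{l-1}f(z)\,dz=\Phi_N(s)N^{-l/q}\Big(I_{s,l}\,\theta^{kl}f(s)+O\big(N^{-1/q}\max_{\Gamma^0_{s,k}}(|f|+|f'|)\big)\Big).\tag{3.6}$$

*Proof.* By (3.3), $\Phi_N(z)=\Phi_N(s)e^{-N\xi^q}(1+O(|\xi|))$ uniformly in $N$. Substituting $z=z(\xi)$ and $\xi=r\theta^k$ gives both claims, with $I_{s,l}=z'(0)^l\int_0^\infty r^{l-1}e^{-r^q}dr$. ∎

## 4 The error of weighted ℓ¹ splitting

For small $\delta>0$ we define
$$N(\delta):=\max\Big\{n\in\mathbb N\ \Big|\ \frac{(\kappa c/2)^n}{n!}\ge\delta\Big\},\qquad\Theta_j(\delta):=N(\delta)^{-\frac1p-\beta_j}\,e^{-\gamma_jN(\delta)}.$$
Multiplying $\delta$ by a constant changes $N(\delta)$ by $O(1)$, and hence changes $\Theta_j(\delta)$ by a bounded factor. Stirling's formula gives
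$$\Theta_j(\delta)=\exp\Big(-(\gamma_j+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big),\qquad\delta\to0.\tag{4.1}$$

**Theorem 4.1.** *Let $B_1,\dots,B_m\subset\mathbb R^2$, $m\ge2$, be balls with pairwise disjoint closures, and let $\kappa>0$ and $1\le p\le2$. There are $C,\delta_0>0$, depending only on these data, such that the following holds for all $M>0$, $0<\delta\le\delta_0M$, and $1\le j\le m$.*

*(a) Suppose that $|\mathbf u|_p\le M$ and $\|\Sigma\mathbf u-u^\delta\|\le\delta$. Let $\mathbf v$ be a minimizer of (2.3), or of (2.4) with $\alpha=\delta^2/M$. Then*
$$\|v_j-u_j\|\le CM\,\Theta_j(\delta/M).$$

*(b) In the situation of (a), there are numbers $a_s\in\mathbb C$, $s\in S_j$, such that*
$$\Big\|v_j-u_j-\sum_{s\in S_j}a_se_s\Big\|\le CM\,N(\delta/M)^{-1/m}\,\Theta_j(\delta/M).$$

*(c) Let $\mathcal R:L^2(S^1)\to L^2(S^1)$ be any map, and let $u^\delta=\Sigma\mathbf u^0$ for some $\mathbf u^0$ with $|\mathbf u^0|_p\le M/2$. Then there is $\mathbf u$ with $|\mathbf u|_p\le M$ and $\|\Sigma\mathbf u-u^\delta\|\le\delta$ such that*
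$$\|\mathcal R(u^\delta)-u_j\|\ge C^{-1}M\,\Theta_j(\delta/M).$$

Problem (2.3) does not involve $M$, so it attains the optimal order without knowledge of this bound. Letting $\delta\to0$ in (a) recovers the uniqueness of the split that underlies [8, Prop. 4.1].

In the rest of this section and in Section 5 we assume that
$$\kappa=2,\qquad z_1=0.$$
This is no restriction. Dilations preserve $\kappa c$, $\kappa\rho_j$, and the exponents, and translations multiply all far fields by the same unimodular function.

For $\hat x=e^{it}$ we use the variable $\lambda:=-ie^{-it}\in S^1$, in which
$$e_y=e^{\lambda y-\bar y/\lambda}.$$
We denote by $[\varphi]_n$ the coefficient of $\lambda^n$ in $\varphi\in L^1(S^1)$. Since the weights are even in $n$, these coefficients may be used to compute $|\mathbf u|_p$. The involution $\varphi^*(\lambda):=\overline{\varphi(-\lambda)}$ is antilinear and multiplicative, and it satisfies
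$$[\varphi^*]_n=(-1)^n\overline{[\varphi]_{-n}},\qquad e_y^*=e_y,\qquad|\mathbf u^*|_p=|\mathbf u|_p.\tag{4.2}$$

To $\mathbf u\in L^2(S^1)^m$ we assign one far field for each edge of $T$. Let $\varphi_1:=u_1-\Sigma\mathbf u$ and $\varphi_j:=u_j$ for $j\ge2$, so that $\sum_j\varphi_j=0$. Deleting an edge $\Gamma=\Gamma_{s,k}$ cuts $T$ into two parts. Let $\varphi_\Gamma=\varphi_{s,k}$ be the sum of the $\varphi_j$ over the centers in the part that does not contain $s$. Then
$$\sum_{k}\varphi_{s,k}=0\quad(s\in S),\qquad\sum_{\Gamma\text{ ends at }z_j}\varphi_\Gamma=\varphi_j\quad(1\le j\le m).\tag{4.3}$$
Indeed, the parts in the first sum partition the set of all centers. The complements of the parts in the second sum partition the set of centers other than $z_j$.

For $\varphi\in L^1(S^1)$, a polynomial $P$, and $z\in\mathbb C$, we define
$$E_\varphi(z):=[e^{-\lambda z}\varphi]_0,\qquad\Lambda_z(P,\varphi):=\sum_{n\ge0}P^{(n)}(z)\,[e^{-\lambda z}\varphi]_{n+1}.$$
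The function $E_\varphi$ is entire, and $|E_\varphi|+|E_\varphi'|\le C\|\varphi\|_{L^1}$ on any fixed bounded set.

We need three lemmas for parts (a) and (b) of the theorem. The first one relates the data to the far fields on the edges.

**Lemma 4.2.** *For $\mathbf u\in L^2(S^1)^m$, $h\in L^2(S^1)$, and every polynomial $P$,*
$$\Lambda_0(P,h\,\Sigma\mathbf u)=\sum_j\Lambda_{z_j}(P,hu_j)+\sum_\Gamma\int_\Gamma P(z)E_{h\varphi_\Gamma}(z)\,dz.\tag{4.4}$$

*Proof.* Since $\frac{d}{dz}[e^{-\lambda z}\varphi]_{n+1}=-[e^{-\lambda z}\varphi]_n$, the derivative of $\Lambda_z$ telescopes:
$$\frac d{dz}\Lambda_z(P,\varphi)=-P(z)E_\varphi(z).$$
We integrate this along $\Gamma$ with $\varphi=h\varphi_\Gamma$ and sum over all edges. By (4.3) the terms at the saddle points cancel, and the terms at the centers add up to $\sum_j\Lambda_{z_j}(P,h\varphi_j)$. Inserting the definition of $\varphi_j$ gives (4.4). ∎

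**Lemma 4.3.** *There are $d\in\mathbb N$ and polynomials $Q_s$, $s\in S$, with $Q_s(s)=1$ and with zeros of order at least $2m$ at all other saddle points, that have the following property. Let $Q=(z-s)^{l-1}Q_s$ with $1\le l<q(s)$, and let $P$ be the polynomial part of $\Phi_NQ$ at infinity. Then, for large $N$:*

*(i) $|P-\Phi_NQ|\le C$ in $\Omega_0$, and $|P|\le Ce^{Ng_+}$ on any fixed bounded set.*

*(ii) $\sum_n|P^{(n)}(0)|\le C(N+d+1)!\,c^{-N}$.*

*(iii) For $\nu\in\{0,1\}$ and $1/p+1/p'=1$, the numbers $\pi_{j,n}:=P^{(n)}(z_j)\rho_j^n/n!$ satisfy*
$$\big\|\big((n+1)^{-3/2-\nu}\pi_{j,n}\big)_{n\ge0}\big\|_{\ell^{p'}}\le CN^{-1-\nu-1/p}.$$

*Proof.* On the circle $z=z_j+\rho_je^{it}$, let $\psi_j$ be a real function with $\psi_j'(t)=(z-z_j)G(z)$. The real analytic function $\psi_j''$ does not vanish identically. Otherwise $G$ would be a nonzero multiple of $1/(z-z_j)$ and would have no zeros. We choose $Q_s$ so that, in addition to the stated conditions, it vanishes at each of the finitely many zeros of each $\psi_j''$ to at least the same order. Let $d$ bound the degrees of all the polynomials $Q$.

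(i) The difference $\Phi_NQ-P$ vanishes at infinity, so Cauchy's formula gives
$$\Phi_N(z)Q(z)-P(z)=\frac1{2\pi i}\sum_j\oint_{|\zeta-z_j|=\rho_j-\varepsilon_0}\frac{\Phi_N(\zeta)Q(\zeta)}{z-\zeta}\,d\zeta,\qquad z\in\Omega_{\varepsilon_0/2}.$$
Since $g<0$ on $\partial\Omega_{\varepsilon_0}$ and on $\partial\Omega_{\varepsilon_0/2}$, there is $\eta'>0$ such that
$$|P-\Phi_NQ|\le Ce^{-\eta'N}\ \text{ in }\Omega_{\varepsilon_0/2},\qquad|P|\le Ce^{-\eta'N}\ \text{ on }\partial\Omega_{\varepsilon_0/2}.\tag{4.5}$$
Together with (3.3) and the maximum principle in $D$, this proves (i).

(ii) Let $R=N/e$. By (3.4) and Cauchy's inequality, $|P^{(n)}(0)|\le Cn!\,R^{N+d-n}c^{-N}$ for $0\le n\le N+d$. The sequence $n!\,R^{N+d-n}$ is logarithmically convex, and it is at most $(N+d)!$ at both ends of this range. Summing over $n$ gives (ii).

(iii) By (3.3) we have $\Phi_N=\chi_Ne^{iN\psi_j}$ on $\partial B_j$, where $\chi_N$ and $\chi_N'$ are bounded on $[0,2\pi]$ uniformly in $N$. By (4.5),
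$$\pi_{j,n}=\frac1{2\pi}\int_0^{2\pi}e^{i(N\psi_j(t)-nt)}\chi_N(t)\,Q(z_j+\rho_je^{it})\,dt+O(e^{-\eta'N}).$$
We use van der Corput's lemma [15, Ch. VIII, §1.2]: if $\psi$ is real and $|\psi''|\ge A>0$ on an interval, then on that interval
$$\Big|\int e^{i\psi}\chi\Big|\le CA^{-1/2}\Big(\sup|\chi|+\int|\chi'|\Big).$$
Near a zero of $\psi_j''$ of order $\ell$, we apply it on the dyadic intervals at distance about $2^{-k}$ from the zero. There $A\asymp N2^{-k\ell}$, and the last factor is $O(2^{-k\ell})$ by the choice of $Q_s$. These intervals contribute $O(N^{-1/2}\sum_k2^{-k\ell/2})$, and the remaining intervals contribute $O(N^{-1/2})$. Hence $|\pi_{j,n}|\le CN^{-1/2}$ for all $n$.

The second estimate in (4.5) and Cauchy's inequality give $|\pi_{j,n}|\le Ce^{-\eta'N/2}$ for $n\le\epsilon N$, with some fixed $\epsilon>0$. Also, $\pi_{j,n}=0$ for $n>N+d$. The norm in (iii) is therefore at most $CN^{-3/2-\nu}N^{-1/2}N^{1/p'}=CN^{-1-\nu-1/p}$. ∎

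For an edge $\Gamma$ that starts at $s$, let $a_\Gamma:=[\varphi_\Gamma/e_s]_0$. Then $a_\Gamma e_s$ is the orthogonal projection of $\varphi_\Gamma$ onto the span of $e_s$. With $A_N(s):=N^{\beta(s)}e^{Ng(s)}$ we define
$$X_N:=\max_\Gamma A_N(s)\|\varphi_\Gamma\|,\qquad Y_N:=\max_\Gamma A_N(s)\|\varphi_\Gamma-a_\Gamma e_s\|.$$
By (4.2), both numbers are unchanged when $\mathbf u$ is replaced by $\mathbf u^*$, while $a_\Gamma$ is replaced by $\overline{a_\Gamma}$.

**Lemma 4.4.** *Let $D_N:=(N+d+3)!\,c^{-N}$. For all sufficiently large $N$ and all $\mathbf u$ with $|\mathbf u|_p<\infty$,*
$$X_N\le C\big(N^{-1/p}|\mathbf u|_p+D_N\|\Sigma\mathbf u\|\big),\tag{4.6}$$
$$Y_N\le CN^{-1/m}\big(N^{-1/p}|\mathbf u|_p+X_N\big)+CD_N\|\Sigma\mathbf u\|.\tag{4.7}$$

*Proof.* Fix $s\in S$, $q=q(s)$, $1\le l<q$, and $\nu\in\{0,1\}$. Let $h_0\in L^2(S^1)$ satisfy $\|h_0\|\le1$ and $[h_0]_n=0$ for $n>-\nu$. We apply (4.4) with $h=e^{\bar s/\lambda}h_0$ and with the polynomial $P$ of Lemma 4.3, and we estimate each term.

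By Lemma 4.3(ii), the left hand side is at most $C(N+d+1)!\,c^{-N}\|\Sigma\mathbf u\|$ in modulus.

For the terms at the centers, note that $e^{-\lambda z_j}hu_j=\tilde hb_j$, where $\tilde h=e^{(\bar s-\bar z_j)/\lambda}h_0$. The coefficients of $\tilde h$ are bounded, and they vanish for indices greater than $-\nu$. For $n\ge0$ and $k\ge\nu$, (2.1) gives
$$w_{j,n+1+k}\le C\,\frac{\rho_j^n}{n!}\,(n+1)^{-3/2-\nu}\frac{\rho_j^k}{(k-\nu)!}.$$
Hence Hölder's inequality and Lemma 4.3(iii) yield
$$|\Lambda_{z_j}(P,hu_j)|\le C\sum_{k\ge\nu}\frac{\rho_j^k}{(k-\nu)!}\sum_{n\ge0}\frac{|\pi_{j,n}|}{(n+1)^{3/2+\nu}}\frac{|[b_j]_{n+1+k}|}{w_{j,n+1+k}}\le CN^{-1-\nu-1/p}|\mathbf u|_p .$$

We turn to the integrals. By (3.2) and Lemma 4.3(i), we may drop the pieces $\Gamma^1$, and replace $P$ by $\Phi_NQ$ on the arcs $\Gamma^0$, at a cost of $O(e^{-\eta N}X_N)$. At a saddle point other than $s$, the polynomial $Q$ vanishes to order at least $2m$. By (3.5) and (3.1), the arcs starting there contribute $O(N^{-2}X_N)$. On the arcs starting at $s$ we use (3.6), together with $E_{h\varphi}(s)=[h_0\varphi/e_s]_0$. Writing $y_k:=A_N(s)[h_0\varphi_{s,k}/e_s]_0$, their contribution is
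$$\frac{\Phi_N(s)}{A_N(s)}N^{-l/q}\Big(I_{s,l}\sum_k\theta^{kl}y_k+O(N^{-1/q}X_N)\Big).$$
Since $|\Phi_N(s)|/A_N(s)\asymp N^{-\beta(s)}$, we arrive at
$$\Big|\sum_k\theta^{kl}y_k\Big|\le CN^{\beta(s)+l/q}\Big(N^{-1-\nu-1/p}|\mathbf u|_p+\frac{(N+d+1)!}{c^N}\|\Sigma\mathbf u\|+N^{-2}X_N\Big)+CN^{-1/m}X_N.\tag{4.8}$$
In addition, $\sum_ky_k=0$ by (4.3).

First let $\nu=1$. For all $1\le l<q$ we have $\beta(s)+l/q\le2-1/m$. Inverting the discrete Fourier transform in (4.8), we find that each $|y_k|$ is bounded by the right hand side of (4.7). Taking the supremum over $h_0$ gives the same bound for
$$A_N(s)\Big(\sum_{n\ge1}|[\varphi_{s,k}/e_s]_n|^2\Big)^{1/2}.$$
The same argument for $\mathbf u^*$ covers the indices $n\le-1$. This proves (4.7).

Now let $\nu=0$ and $h_0=1$, so that $y_k=A_N(s)a_{\Gamma_{s,k}}$. For $1\le l\le\lfloor q/2\rfloor$ we have $\beta(s)+l/q\le1$, and (4.8) gives
$$\Big|\sum_k\theta^{kl}y_k\Big|\le C\big(N^{-1/p}|\mathbf u|_p+D_N\|\Sigma\mathbf u\|+N^{-1/m}X_N\big).$$
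Applying this to $\mathbf u^*$ and conjugating gives the same bound with $-l$ in place of $l$. Together with $\sum_k y_k=0$, this covers all residues modulo $q$, so the bound holds for each $|y_k|$. Combining it with (4.7), we obtain (4.6) with an additional term $CN^{-1/m}X_N$ on the right. For large $N$ this term can be absorbed on the left. ∎

*Proof of Theorem 4.1(a) and (b).* A minimizer of (2.3) satisfies $|\mathbf v|_p\le M$ and $\|\Sigma\mathbf v-u^\delta\|\le\delta$. For a minimizer of (2.4) with $\alpha=\delta^2/M$, comparison with $\mathbf u$ gives $|\mathbf v|_p\le2M$ and $\|\Sigma\mathbf v-u^\delta\|\le\sqrt2\,\delta$. In both cases $\mathbf w:=(\mathbf v-\mathbf u)/(3M)$ satisfies
$$|\mathbf w|_p\le1,\qquad\|\Sigma\mathbf w\|\le\delta/M\le c^n/n!,\qquad n:=N(\delta/M).$$
We apply Lemma 4.4 to $\mathbf w$ with $N=n-d-5$. Then $D_N\|\Sigma\mathbf w\|\le CN^{-2}$, and therefore
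$$X_N\le CN^{-1/p},\qquad Y_N\le CN^{-1/p-1/m}.$$

By (4.3), the $j$th component of $\mathbf w$ is the sum of the $\varphi_\Gamma$ over the edges ending at $z_j$, plus the superexponentially small term $\Sigma\mathbf w$ if $j=1$. By Lemma 3.1, such an edge starts either at some $s\in S_j$, where $A_N(s)\ge N^{\beta_j}e^{\gamma_jN}$, or at a saddle point with $g(s)>\gamma_j$. The contributions of the latter edges are exponentially smaller than $\Theta_j(\delta/M)$. Since $n-N$ is fixed, the bound for $X_N$ gives (a), and the bound for $Y_N$ gives (b). ∎

## 5 Far field components that almost cancel

Part (c) of Theorem 4.1 requires components that are as large as part (a) permits, and whose sum lies below the noise level.

**Proposition 5.1.** *Let $\kappa=2$ and $1\le j_0\le m$. For every sufficiently large $N$ there is $\mathbf u$ with*
$$|\mathbf u|_p\le1,\qquad\|\Sigma\mathbf u\|\le c^N/N!,\qquad\|u_{j_0}\|\ge C^{-1}N^{-1/p-\beta_{j_0}}e^{-\gamma_{j_0}N}.$$

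*Proof.* We choose $\mathbf u$ so that the two sums on the right hand side of (4.4), with $h=1$, cancel for all polynomials of degree less than $N$.

*Step 1: A linear system for $\mathbf u$.* Fix $0<\varepsilon_1\le\varepsilon_0$ such that $g\ge-\eta/2$ on $\partial\Omega_{\varepsilon_1}$. Given $\mathbf u\in L^2(S^1)^m$, let $\mu$ be the complex measure defined by
$$\int f\,d\mu=\sum_\Gamma\int_\Gamma f(\zeta)E_{\varphi_\Gamma}(\zeta)\,d\zeta.$$
We write $\mu=\mu^0+\mu^1+\sum_j\mu_j$. Here $\mu^0$ comes from the arcs $\Gamma^0$, and $\mu^1$ from the portions of the paths $\Gamma^1$ in $\Omega_{\varepsilon_1/2}$. The measure $\mu_j$ comes from the portions with $|\zeta-z_j|<\rho_j-\varepsilon_1/2$. Put
$$W^k(z):=\int\frac{\Phi_N(\zeta)}{\zeta-z}\,d\mu^k(\zeta)\quad(k=0,1),\qquad W:=W^0+W^1,$$
and, for polynomials $P$,
$$L_j(P):=\frac1{2\pi i}\oint_{|z-z_j|=\rho_j-\varepsilon_1}\frac{PW}{\Phi_N}\,dz+\int P\,d\mu_j .$$
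All these objects depend linearly on $\mathbf u$. For large $R$, Fubini's theorem and the residue theorem give
$$\sum_jL_j(P)=\int P\,d\mu+\frac1{2\pi i}\oint_{|z|=R}\frac{PW}{\Phi_N}\,dz.\tag{5.1}$$

We require that the equations
$$[e^{-\bar z_j/\lambda}b_j]_{n+1}=-L_j\big((z-z_j)^n/n!\big),\qquad n\ge0,\quad1\le j\le m,\tag{5.2}$$
hold both for $\mathbf u$ and for $\mathbf u^*$. After complex conjugation of the equations for $\mathbf u^*$, this is a complex linear system for $\mathbf u$.

The left hand side of (5.2) depends only on the coefficients of $b_j$ with positive index. This dependence is an isomorphism of $\ell^2$, whose inverse is given by
$$[b_j]_n=\sum_{k\ge0}\frac{\bar z_j^k}{k!}[e^{-\bar z_j/\lambda}b_j]_{n+k},\qquad n\ge1.\tag{5.3}$$
In the same way, the left hand sides for $\mathbf u^*$ correspond to the coefficients with negative index. Together they define a surjective operator $L^2(S^1)^m\to(\ell^2\times\ell^2)^m$ with an $m$-dimensional kernel. The right hand sides define a compact operator, since for fixed $N$ the $n$th of them is a functional of norm $O(\rho_j^n/n!)$. The system therefore has Fredholm index $m$, and its solution space has dimension at least $m$.

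Choose $s_0\in S_{j_0}$ with $\beta(s_0)=\beta_{j_0}$, let $l_0:=\lfloor q(s_0)/2\rfloor$, and define the moments
$$\mathcal M_{s,l}(\mathbf u):=\sum_k\int_{\Gamma^0_{s,k}}\Phi_N(\zeta)(\zeta-s)^{l-1}E_{\varphi_{s,k}}(\zeta)\,d\zeta.$$
We add the conditions $[\Sigma\mathbf u]_0=0$ and, for all $s\in S$,
$$\begin{aligned}\mathcal M_{s,l}(\mathbf u)&=0&&\text{for }1\le l\le\lfloor q(s)/2\rfloor,\ (s,l)\ne(s_0,l_0),\\ \overline{\mathcal M_{s,l}(\mathbf u^*)}&=0&&\text{for }1\le l\le\lceil q(s)/2\rceil-1.\end{aligned}\tag{5.4}$$
By (3.1) these are $m-1$ complex linear conditions in total. Hence there is a solution $\mathbf u\ne0$. We fix one and write $X:=X_N$.

*Step 2: The size of $\Sigma\mathbf u$.* The left hand side of (5.2) equals $\Lambda_{z_j}((z-z_j)^n/n!,u_j)$. Thus $\Lambda_{z_j}(P,u_j)=-L_j(P)$ for every polynomial $P$. Inserting this and (5.1) into (4.4), with $h=1$ and $P=z^n/n!$, gives
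$$[\Sigma\mathbf u]_{n+1}=-\frac1{2\pi i\,n!}\oint_{|z|=R}\frac{z^nW(z)}{\Phi_N(z)}\,dz,\qquad n\ge0 .$$
For large $|z|$ we have $|W(z)|\le CX/|z|$, so the integral vanishes for $n<N$. For $n\ge N$ we take $R=N/2$ and use (3.4) to obtain
$$|[\Sigma\mathbf u]_{n+1}|\le CXc^N\frac{(N/2)^{n-N}}{n!}\le CX\,2^{N-n}\frac{c^N}{N!}.$$
The same estimates hold for $\mathbf u^*$, and $[\Sigma\mathbf u]_0=0$. Therefore
$$\|\Sigma\mathbf u\|\le CXc^N/N!.\tag{5.5}$$

*Step 3: The size of $|\mathbf u|_p$.* Let $z\in D$. On the arcs starting at $s$, we subtract from $1/(\zeta-z)$ the first $\lfloor q/2\rfloor-1$ terms of its Taylor series in $\zeta-s$, where $q=q(s)$. By (5.4) this does not change $W^0(z)$. The remainder is $O(|\zeta-s|^{\lfloor q/2\rfloor-1})$, uniformly for $z\in D$. Since $\lfloor q/2\rfloor/q+\beta(s)=1$, estimate (3.5) shows that
$$|W^0|\le CX/N\qquad\text{in }D.$$

Consider the numbers
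$$x_n:=\frac{\rho_j^{-n}}{2\pi i}\oint_{|z-z_j|=\rho_j-\varepsilon_1}(z-z_j)^n\frac{W^0}{\Phi_N}\,dz,\qquad n\ge0.$$
A direct estimate gives $|x_n|\le CXe^{\eta N/2}(1-\varepsilon_1/\rho_j)^n$. We may also move the contour to $\partial B_j$, where $|\Phi_N|\asymp1$, and then Bessel's inequality gives $\|(x_n)\|_{\ell^2}\le CX/N$. Let $C_1$ be a sufficiently large constant. Using the first bound for $n>C_1N$, and the second one with Hölder's inequality for $n\le C_1N$, we find
$$\big\|\big((n+1)^{3/2}x_n\big)_n\big\|_{\ell^p}\le CN^{3/2}N^{1/p-1/2}X/N=CN^{1/p}X .$$

By (3.2), both $|W^1|$ on $\partial\Omega_{\varepsilon_1}$ and the total variation of $\mu_j$ are at most $Ce^{-\eta N}X$. Consequently
$$\big|\rho_j^{-n}L_j((z-z_j)^n)-x_n\big|\le Ce^{-\eta N/2}X\big(1-\varepsilon_1/(2\rho_j)\big)^n.$$
Since $1/(n!\,w_{j,n+1})\le C(n+1)^{3/2}\rho_j^{-n}$, it follows from (5.2) that
$$\big\|\big([e^{-\bar z_j/\lambda}b_j]_n/w_{j,n}\big)_{n\ge1}\big\|_{\ell^p}\le CN^{1/p}X.$$
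By (5.3) and the inequality $w_{j,n+k}\le\rho_j^kw_{j,n}$, the same bound holds for $([b_j]_n/w_{j,n})_{n\ge1}$.

The moments that we used above also vanish for $\mathbf u^*$, by (5.4). The argument therefore applies to the negative indices as well. Finally, $|[b_j]_0|\le\|u_j\|\le CX$ by (4.3) and (5.5). Altogether,
$$|\mathbf u|_p\le CN^{1/p}X.\tag{5.6}$$
In particular $X>0$.

*Step 4: The size of $u_{j_0}$.* We apply (4.7) with $N-d-4$ in place of $N$, which changes $X_N$ and $Y_N$ only by bounded factors. By (5.5) we have $D_{N-d-4}\|\Sigma\mathbf u\|\le CX/N$. Together with (5.6), this yields
$$Y_N\le CN^{-1/m}X.\tag{5.7}$$

Put $y_{s,k}:=A_N(s)a_{\Gamma_{s,k}}$. Since $E_{e_s}(s)=[e^{-\bar s/\lambda}]_0=1$, estimate (5.7) implies
$$A_N(s)E_{\varphi_{s,k}}(s)=y_{s,k}+O(N^{-1/m}X).$$
By (3.6), the condition $\mathcal M_{s,l}(\mathbf u)=0$ therefore gives
$$\sum_k\theta^{kl}y_{s,k}=O(N^{-1/m}X),$$
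and the condition $\mathcal M_{s,l}(\mathbf u^*)=0$ gives the same with $-l$ in place of $l$. For $l=0$ the sum vanishes by (4.3). Thus (5.4) covers all residues $l$ modulo $q(s)$, with the single exception $(s,l)=(s_0,l_0)$. Inverting the discrete Fourier transforms, we obtain a number $y$ such that
$$y_{s_0,k}=\theta^{-kl_0}y+O(N^{-1/m}X),\qquad y_{s,k}=O(N^{-1/m}X)\quad(s\ne s_0).$$
By (5.7) and the definition of $X$, we must have $|y|=(1+O(N^{-1/m}))X$. It follows that
$$A_N(s)\|\varphi_{s,k}\|=\begin{cases}(1+O(N^{-1/m}))X,&s=s_0,\\O(N^{-1/m}X),&s\ne s_0.\end{cases}$$

By Lemma 3.1, exactly one edge joins $s_0$ to $z_{j_0}$, and $A_N(s)\ge A_N(s_0)$ for all $s$ adjacent to $z_{j_0}$ once $N$ is large. Hence (4.3) and (5.5) give
$$\|u_{j_0}\|\ge\frac{X}{2A_N(s_0)}=\frac X2\,N^{-\beta_{j_0}}e^{-\gamma_{j_0}N}$$
for large $N$. In view of (5.5) and (5.6), it remains to rescale $\mathbf u$ so that $X$ is a sufficiently small constant multiple of $N^{-1/p}$. ∎

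*Proof of Theorem 4.1(c).* We use the usual two-point argument of optimal recovery (cf. [12]). Let $\mathbf w$ be the vector from Proposition 5.1 for $j_0=j$ and $N=N(\delta/M)+1$. Then $\|\Sigma\mathbf w\|\le\delta/M$. Both vectors $\mathbf u^\pm:=\mathbf u^0\pm\frac M2\mathbf w$ therefore satisfy $|\mathbf u^\pm|_p\le M$ and $\|\Sigma\mathbf u^\pm-u^\delta\|\le\delta$. Their $j$th components are at least $C^{-1}M\Theta_j(\delta/M)$ apart, and $\mathcal R(u^\delta)$ misses one of them by at least half this distance. ∎

## 6 Dependence on the a priori information

We return to general $\kappa>0$. By (2.2), Theorem 4.1 with $p=2$ gives the optimal worst-case error for sources with $\sum_j\|f_j\|_{L^2(B_j)}\le1$. It is of exact order
$$N(\delta)^{-1/2-\beta_j}e^{-\gamma_jN(\delta)}.$$
By (4.1), neither this class nor the weighted ℓ¹ ball admits a Hölder estimate.

The reweighting strategy of [8] seeks to replace the balls by smaller ones. The next result quantifies what this gains when the smaller balls still contain the sources.

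**Corollary 6.1.** *Let $B_j'\subset B_j$ be balls for $j=1,\dots,m$, with at least one strict inclusion. Denote the associated quantities by primes. Then, for every $j$,*
$$\gamma_j<\gamma_j'\le\gamma_j+\max_Dg_+'.$$
*In particular, $\Theta_j'(\delta)/\Theta_j(\delta)$ tends to zero faster than any power of $1/\log(1/\delta)$.*

*Proof.* The difference $g'-g$ is harmonic outside $D$, including at infinity. On $\partial D$ it is nonnegative and not identically zero. By the maximum principle, $0\le g_+'-g_+\le\max_Dg_+'$ everywhere, and $g_+'-g_+$ has a positive lower bound on $\{g_+\ge\gamma_j\}$. Every path from $B_j'$ to another ball $B'_{j'}$ meets the latter set, which gives the first inequality. The second follows by using an almost optimal path for $\gamma_j$, joined to the new centers inside the balls. The last claim is a consequence of (4.1). ∎

In [8], the sources belong to $L^2(B_{r_j}(z_j))$, and the weights use radii $\rho_j>r_j$. By (2.1), (2.2), and the Cauchy–Schwarz inequality, $|\mathbf u|_1$ is then bounded by a constant multiple of the source norms. So Theorem 4.1(a) applies, with the exponent $\gamma_j$ of the larger balls. By part (c) with $p=2$, no method can improve on the exponent $\gamma_j'$ of the smaller balls for this class. Corollary 6.1 shows that the gap between the two exponents tends to zero as the radii $\rho_j$ decrease to the $r_j$.

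**Example 6.2.** Consider two balls of radius $\rho$ whose centers are a distance $a>2\rho$ apart. By (3.1) and symmetry, the only saddle point is the midpoint $s$, and it is nondegenerate. On $\partial D$ the product $|z-z_1||z-z_2|$ lies between $\rho(a-\rho)$ and $\rho(a+\rho)$. Comparing $g$ with $\frac12\log(|z-z_1||z-z_2|)$ by the maximum principle, we find for $\gamma=g(s)$ that
$$\frac{4\rho(a-\rho)}{a^2}\le e^{-2\gamma}\le\frac{4\rho(a+\rho)}{a^2},\qquad\rho(a-\rho)\le c^2\le\rho(a+\rho).$$
The worst-case error of weighted ℓ¹ splitting is of order $MN^{-3/2}e^{-\gamma N}$, where $N=N(\delta/M)$. Up to a term of order $MN^{-2}e^{-\gamma N}$, the error in each component is the far field of a spurious point source halfway between the balls. ◇

**Example 6.3.** Consider three equal balls centered at the vertices of an equilateral triangle. The set $S$ is invariant under rotation by $2\pi/3$ and has total multiplicity two. It therefore consists of the center $s$ of the triangle, with $q(s)=3$. Hence $\beta_j=2/3$, and the worst-case error for $p=1$ is of order $MN^{-5/3}e^{-g(s)N}$. ◇

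## Conclusions

We have sharpened the exact recovery theorem of Griesmaier and Sylvester to a two-sided error estimate for noisy data. For any fixed system of planar balls with disjoint closures, weighted ℓ¹ minimization attains the optimal worst-case order on bounded sets of its own norm, simultaneously for all components. This order is determined by the wave number, the capacity of the balls, and the levels and multiplicities of the saddle points of their Green function.

The estimates concern small noise levels, and we do not claim that the constants are uniform in the wave number or the geometry. They thus complement the finite dimensional estimates of [9], in which this dependence is explicit. They are also worst-case statements, so they do not exclude faster convergence for particular components, such as those with finitely many Fourier modes. Our proofs use complex analysis throughout and do not cover three dimensions.
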